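\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite,dsfont}
\usepackage{algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\hat{\mathcal{D}}_{\mathcal{S}_t}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
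\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{A Short Proof of the Cost-Delay Tradeoff\\ of Online SAGA for Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online SAGA, due to Chen, Mokhtari, Wang, Ribeiro, and Giannakis, allocates network resources by adding a learned Lagrange multiplier to a scaled queue length. Its main guarantee is an average cost within ${\cal O}(\mu)$ of the optimum, with average queue length ${\cal O}(\log^2(\mu)/\sqrt{\mu})$. This paper gives a short, self-contained proof of that guarantee from two drift inequalities. The first shows that one SAGA iteration more than pays for storing one new sample, so that the learning error vanishes on time average. The second needs only this averaged convergence, and bounds the mean and the tail of the queue deviation at once. The proof uses no empirical optimizers, convergence rates, exponential moments, or steady-state distributions. It covers the original stepsize and any number of iterations per slot, and it gives explicit constants with no failure probability.
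\end{abstract}

\section{Introduction}

Cloud networks must route and serve workloads before future prices, renewable supplies, and demands are known. The stochastic dual gradient method does so by using the queue lengths, scaled by a parameter $\mu$, as Lagrange multipliers. It attains an ${\cal O}(\mu)$ optimality gap with queues of length ${\cal O}(1/\mu)$ \cite{neely2010}. Most of this backlog serves only to encode the optimal multiplier. Huang and Neely showed that it can be subtracted out \cite{huang2011}, and Huang, Liu, and Hao proposed learning the multiplier from past states when these take finitely many values \cite{huang2014}.

For continuous states, Chen \emph{et al.} \cite{chen2017} learn the multiplier by running SAGA \cite{defazio2014} on a growing training set. Their main result, \cite[Theorems 3 and 4]{chen2017}, is that this \emph{online SAGA} has cost-delay tradeoff $[\mu,\log^2(\mu)/\sqrt{\mu}]$. The same tradeoff was later obtained in \cite{chen2018} for a different algorithm, in which stochastic gradient steps of diminishing size replace SAGA. Streaming SAGA without queues is studied in \cite{strsaga}. For online SAGA itself, the argument of \cite{chen2017} is the only one known to us.

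That argument has many stages. It starts from the linear rate of SAGA on a fixed sample, and transfers the error between successive empirical problems by an induction modeled on \cite{daneshmand2016}. A further argument treats fewer than six iterations per slot, and a uniform generalization bound then gives convergence of the multipliers. On the queueing side, it establishes a drift towards a moving target, and refers to \cite{huang2011,huang2014} for a steady state and a large deviation bound.

The starting point here is that the tradeoff concerns time averages only, so every stage can be carried out on time averages. The contributions are the following.
\begin{enumerate}
\item[c1)] The Lyapunov function of SAGA is centered at the \emph{ensemble} optimum, which does not move as samples arrive. Up to a sampling error, storing a sample raises it by $10$ units and the next iteration lowers it by $11$. This comparison replaces the whole rate analysis.
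\item[c2)] A single inequality for the squared distance to a ball gives both queue stability and the tail bound needed for optimality. The learning error enters it additively, and therefore averages out.
\item[c3)] The resulting theorems contain \cite[Theorems 3 and 4]{chen2017}. They need no training data, assume only local strong concavity, and drop the qualifier ``with high probability'' (w.h.p.).
\end{enumerate}

Several tools are borrowed. For a fixed sample, the Lyapunov function and variance estimate in c1) are those of \cite{hofmann2015,defazio2016}, which build on \cite{defazio2014}. Deriving geometric tails by truncating a Lyapunov function at a variable level is an idea of Bertsimas, Gamarnik, and Tsitsiklis \cite{bgt2001}, who apply it to stationary Markov chains. The last step, which charges the optimality loss to unused service, follows \cite{huang2011,huang2014,chen2017}.

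\emph{Outline}. Sections~\ref{sec.model} and~\ref{sec.alg} recall the problem and the algorithm. Section~\ref{sec.analysis} establishes the tradeoff, and Section~\ref{sec.concl} concludes. The three supporting statements are proved in full in the Appendix.

\emph{Notation}. The norm $\|\cdot\|$ is Euclidean, and $\ind\{\cdot\}$ is an indicator. Vector inequalities, maxima, and $[\,\cdot\,]^+:=\max\{\cdot,0\}$ act entrywise. Long-term averages are written
\[
\Eb[X_t]:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[X_t].
\]
Summing over $t$ shows that, for integrable $X_t$, $Y_t$, and $W_t\ge0$,
\begin{equation}\label{eq.tel}
\E[W_{t+1}-W_t]\le\E[Y_t-X_t]\ \text{ for all large }t
\quad\Longrightarrow\quad \Eb[X_t]\le\Eb[Y_t].
\end{equation}

\section{Network Model and Problem Statement}\label{sec.model}

\subsection{Long-term resource allocation}
Consider a network of $m$ nodes with one queue each. Entry $(i,e)$ of its incidence matrix $\A$ is $1$ if link $e$ enters node $i$, $-1$ if it leaves node $i$, and $0$ otherwise. No link leaves more than one node. In slot $t$, a random state $\bs_t$ determines the arrivals $\bc_t\ge\zero$ and the cost function $\Psi_t$. The controller chooses link flows $\x_t$ in the box ${\cal X}:=\{\x:\zero\le\x\le\bar{\x}\}$. The benchmark is
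\begin{equation}\label{eq.prob}
\Psi^*:=\inf_{\{\x_t\in{\cal X}\}}\Eb[\Psi_t(\x_t)]
\quad\text{s.t.}\quad
\q_{t+1}=[\q_t+\A\x_t+\bc_t]^+,\qquad \Eb\|\q_t\|<\infty,
\end{equation}
where schedules are allowed to depend on future states.

\subsection{Lagrange dual}
For $\lam\in\mathbb{R}^m$, the instantaneous and ensemble dual functions are
\begin{equation}\label{eq.dual}
\D_t(\lam):=\min_{\x\in{\cal X}}\big\{\Psi_t(\x)+\lam^\top(\A\x+\bc_t)\big\},
\qquad \D(\lam):=\E[\D_t(\lam)].
\end{equation}
Both are concave. Let $\x_t(\lam)$ denote the minimizer in \eqref{eq.dual}, and let $\lam^*$ maximize $\D$ over $\lam\ge\zero$.

\section{Learning and Adapting with Online SAGA}\label{sec.alg}

The analysis rests on four conditions, each implied by the setting of \cite{chen2017}.

\noindent\textbf{(as1)} \textit{The states $\bs_t$ are i.i.d., and the arrivals and costs are uniformly bounded.}

\noindent\textbf{(as2)} \textit{Each $\Psi_t$ is continuous, non-decreasing, and $\sigma$-strongly convex on ${\cal X}$.}

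\noindent\textbf{(as3)} \textit{Some policy $\bm{\chi}(\bs_t)\in{\cal X}$ has $\E[\A\bm{\chi}(\bs_t)+\bc_t]\le-\bm{\zeta}$ for a vector $\bm{\zeta}>\zero$.}

\noindent\textbf{(as4)} \textit{Each $\nabla\D_t$ is $L$-Lipschitz, and $\D$ is $\epsilon$-strongly concave on a ball of some radius $\rho>0$ about $\lam^*$.}

By (as3), $\D(\lam)\le\text{const}-\bm{\zeta}^\top\lam$ for $\lam\ge\zero$, so $\lam^*$ exists. By (as1), there is a constant $G$ with $\|\A\x+\bc_t\|\le G$ on ${\cal X}$. By (as2), $\x_t(\lam)$ is unique, so Danskin's theorem and dominated convergence give
\begin{equation}\label{eq.grad}
\nabla\D_t(\lam)=\A\x_t(\lam)+\bc_t,\qquad
\|\nabla\D_t(\lam)\|\le G,\qquad
\nabla\D(\lam)=\E[\nabla\D_t(\lam)].
\end{equation}

\begin{remark}[\textbf{Local strong concavity}]
In \cite{chen2017}, every $\D_t$ is assumed strongly concave. By \eqref{eq.grad} this cannot hold on an unbounded domain, so it matters that the proof use only a local condition, similar to the one in \cite{huang2011}. The local condition can be met. For instance, a single queue with $\Psi_t(x)=x^2/2$, ${\cal X}=[0,2]$, and $\E[c_t]=1$ has $\D(\lambda)=\lambda-\lambda^2/2$ on $[0,2]$.
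\end{remark}

\subsection{The optimal multiplier}
The next proposition collects the facts needed about $\lam^*$. Its first claim is stated without proof in \cite[Proposition 3]{chen2017}.

\begin{proposition}\label{prop.dual}
Under (as1)-(as4), $\nabla\D(\lam^*)=\zero$, $\D(\lam^*)\le\Psi^*$, and
\begin{equation}\label{eq.growth}
\D(\lam^*)-\D(\lam^*+\z)\ge\frac{\epsilon}{2}\|\z\|\min\{\|\z\|,\rho\},\qquad\forall\z\in\mathbb{R}^m.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app.dual}.
\end{proof}

\subsection{The online iteration}
Index the $N_{\rm off}\ge0$ training samples by $n=1-N_{\rm off},\ldots,0$. The samples available in slot $t$ are then indexed by ${\cal S}_t:=\{1-N_{\rm off},\ldots,t\}$, a set of size $N_t$. Online SAGA keeps one stored gradient $\bm{\alpha}_n$ per sample and runs Algorithm~\ref{algo}, which is the online phase of \cite[Algorithm 2]{chen2017}.

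\begin{algorithm}[h]
\caption{Online SAGA \cite{chen2017}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\mu>0$, bias $\bb\ge\zero$, integer $K\ge1$, and stepsize $\eta=1/(3L)$.
\For{$t=1,2,\ldots$}
\State Set $\gam_t=\lam_t+\mu\q_t-\bb$, observe $\bs_t$, and allocate $\x_t=\x_t(\gam_t)$.
\State Set $\q_{t+1}=[\q_t+\g_t]^+$, where $\g_t:=\A\x_t+\bc_t$.
\State Set $\lam\gets\lam_t$, and store $\bm{\alpha}_t\gets\nabla\D_t(\lam)$.\label{line.insert}
\For{$K$ iterations}
\State Draw $\nu$ uniformly from ${\cal S}_t$, and set $\bv=\nabla\D_\nu(\lam)-\bm{\alpha}_\nu+N_t^{-1}\sum_{n\in{\cal S}_t}\bm{\alpha}_n$.
\State Update $\bm{\alpha}_\nu\gets\nabla\D_\nu(\lam)$, and then $\lam\gets[\lam+\eta\bv]^+$.
\EndFor
\State Set $\lam_{t+1}=\lam$.
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite[Algorithm 2 and Remark 3]{chen2017}, the new entry is initialized by one extra gradient evaluation, whose argument is left implicit. Line~\ref{line.insert} takes it to be the starting iterate $\lam_t$ of the current run, as in \cite[Algorithm 1]{chen2017}, and the proof uses this reading.

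The offline phase only supplies the initial data. We need only that $\lam_1,\q_1\ge\zero$ are bounded, that $\|\bm{\alpha}_n\|\le G$, and that the initial data are independent of the online states.

\section{Stability and Optimality Analysis}\label{sec.analysis}

We treat learning first, then the queues, and finally the cost. Split the effective multiplier as
\[
\gam_t=\lam^*+\z_t+\y_t,\qquad \z_t:=\lam_t-\lam^*,\qquad \y_t:=\mu\q_t-\bb,
\]
where $\z_t$ is the learning error and $\y_t$ is the scaled queue deviation. Both are determined before $\bs_t$ is observed. Write $\E_t$ for expectation given the history up to that moment.

\begin{lemma}\label{lem.learn}
Under (as1)-(as4), for every $K\ge1$ and $N_{\rm off}\ge0$, the learning error satisfies $\Eb\|\z_t\|=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.learn}.
\end{proof}

Nothing else about SAGA will be used. Turning to the queues, their update reads $\y_{t+1}=\max\{\y_t+\mu\g_t,-\bb\}$. Since $\bb\ge\zero$, this implies
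\begin{equation}\label{eq.nonexp}
\|\y_{t+1}\|\le\|\y_t+\mu\g_t\|.
\end{equation}
The fluctuations of $\y_t$ will be measured in units of
\begin{equation}\label{eq.h}
h:=\max\Big\{G\sqrt{2\mu/\epsilon},\ \frac{2\mu G^2}{\epsilon\rho},\ \mu G\Big\},
\end{equation}
which equals $G\sqrt{2\mu/\epsilon}$ for small $\mu$. Let $p(r):=\Eb[\ind\{\|\y_t\|>r\}]$.

\begin{lemma}\label{lem.drift}
Under (as1)-(as4), for every $r\ge0$,
\begin{equation}\label{eq.key}
\Eb\big[(\|\y_t\|-r)\,\ind\{\|\y_t\|>r+h\}\big]\le\frac h2\,p(r-h).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.drift}.
\end{proof}

Queue stability is the case $r=0$ of this inequality.

\begin{theorem}\label{thm.queue}
Under (as1)-(as4), for every $\mu>0$ and $\bb\ge\zero$, online SAGA satisfies
\begin{equation}\label{eq.queue}
\Eb\,\Big\|\q_t-\frac{\bb}{\mu}\Big\|\le\frac{3h}{2\mu}.
\end{equation}
In particular, as $\mu\to0$, every limit point of $\frac1T\sum_{t=1}^T\E[\q_t]$ equals $\bb/\mu+{\cal O}(1/\sqrt{\mu})$.
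\end{theorem}
\begin{proof}
Since $\|\y_t\|\le h+\|\y_t\|\ind\{\|\y_t\|>h\}$, taking $r=0$ in \eqref{eq.key} gives $\Eb\|\y_t\|\le3h/2$. Divide by $\mu$.
\end{proof}

Larger values of $r$ show that the queues rarely run empty, and this is what controls the cost.

\begin{theorem}\label{thm.cost}
Under (as1)-(as4), if $\bb\ge(2k+1)h\cdot\one$ for an integer $k\ge0$, then online SAGA satisfies
\begin{equation}\label{eq.cost}
\Eb[\Psi_t(\x_t)]\le\Psi^*+\frac{\mu G^2}{2}+2^{-k}G\|\lam^*\|.
\end{equation}
In particular, for $\bb=\sqrt{\mu}\log^2(\mu)\cdot\one$ and all sufficiently small $\mu$,
\begin{equation}\label{eq.tradeoff}
\Eb[\Psi_t(\x_t)]\le\Psi^*+\Big(\frac{G^2}{2}+G\|\lam^*\|\Big)\mu,
\qquad
\Eb\|\q_t\|={\cal O}\Big(\frac{\log^2(\mu)}{\sqrt{\mu}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The left side of \eqref{eq.key} is at least $h\,p(r+h)$, so $p(r+h)\le p(r-h)/2$. Taking $r=h,3h,\ldots,(2k-1)h$ gives
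\begin{equation}\label{eq.tail}
p(2kh)\le2^{-k}.
\end{equation}
Write $\q_{t+1}=\q_t+\g_t+\bu_t$, where the unused service $\bu_t:=[-\q_t-\g_t]^+$ has norm at most $G$. If $\bu_t\ne\zero$, then some queue is shorter than $G$. The corresponding entry of $\y_t$ is then below $\mu G-(2k+1)h\le-2kh$. Hence $\|\bu_t\|\le G\,\ind\{\|\y_t\|>2kh\}$.

Let $W_t:=\|\y_t\|^2/(2\mu)+(\lam^*)^\top\q_t\ge0$. By \eqref{eq.nonexp},
\[
W_{t+1}-W_t\le(\y_t+\lam^*)^\top\g_t+\frac{\mu G^2}{2}+(\lam^*)^\top\bu_t.
\]
Adding the identity $\Psi_t(\x_t)=\D_t(\gam_t)-(\lam^*+\z_t+\y_t)^\top\g_t$ yields
\[
W_{t+1}-W_t+\Psi_t(\x_t)\le\D_t(\gam_t)+G\|\z_t\|+\frac{\mu G^2}{2}+G\|\lam^*\|\,\ind\{\|\y_t\|>2kh\}.
\]
By Proposition~\ref{prop.dual}, $\E_t[\D_t(\gam_t)]=\D(\gam_t)\le\D(\lam^*)\le\Psi^*$. Now \eqref{eq.cost} follows from \eqref{eq.tel}, Lemma~\ref{lem.learn}, and \eqref{eq.tail}.

For \eqref{eq.tradeoff}, take $k=\lceil\log_2(1/\mu)\rceil$. Then $2^{-k}\le\mu$, and $(2k+1)h={\cal O}(\sqrt{\mu}\log(1/\mu))$ is at most $\sqrt{\mu}\log^2(\mu)$ for small $\mu$. The queue bound follows from Theorem~\ref{thm.queue}.
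\end{proof}

Theorems~\ref{thm.queue} and~\ref{thm.cost} give Theorems 3 and 4 of \cite{chen2017}, respectively. The time averages there are written as limits. The bounds here cover all limit points, so they do not presuppose that the limits exist. If $h$ is known, the smaller bias $\bb=(2k+1)h\cdot\one$ with the same $k$ gives the tradeoff $[\mu,\log(1/\mu)/\sqrt{\mu}]$. This order was attained for wireless downlinks by a different algorithm in \cite{neely2007}.

\begin{remark}[\textbf{The qualifier w.h.p.}]
The left sides of \eqref{eq.queue} and \eqref{eq.cost} are deterministic, and no exceptional event has been excluded. If ``w.h.p.'' in \cite{chen2017} is read as conditioning on an event ${\cal E}$ of probability close to one, that version follows too. The bound \eqref{eq.queue} is merely divided by $\Pb({\cal E})$, while \eqref{eq.cost} is unchanged. Indeed, if ${\cal E}$ depends on finitely many slots, treat those slots as the offline phase. Any other event determined by the trajectory can be approximated in probability by such events, and the costs are bounded.
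\end{remark}

\section{Concluding Remarks}\label{sec.concl}
The cost-delay tradeoff of online SAGA was derived from one drift inequality for the learner and one for the queues. The two are linked only through $\Eb\|\lam_t-\lam^*\|=0$, so the same bounds hold for any causal learner with this property. The learning rates and last-iterate convergence that serve as intermediate steps in \cite{chen2017} are bypassed, and are not reproved here. Finite-horizon bounds and learners with limited memory are natural next questions.

\appendices

\section{Proof of Proposition~\ref{prop.dual}}\label{app.dual}

Optimality over $\lam\ge\zero$ gives $\partial_i\D(\lam^*)\le0$, with equality if $\lambda_i^*>0$. Suppose $\lambda_i^*=0$, and let link $e$ leave node $i$. Column $e$ of $\A$ has no other negative entry, so $(\A^\top\lam^*)_e\ge0$. The objective in \eqref{eq.dual} at $\lam^*$ is therefore non-decreasing in $x_e$, and its unique minimizer has $x_e=0$. Thus nothing leaves node $i$, and \eqref{eq.grad} gives $\partial_i\D(\lam^*)\ge0$. This proves $\nabla\D(\lam^*)=\zero$.

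Strong concavity now gives \eqref{eq.growth} for $\|\z\|\le\rho$. The bound extends to all $\z$ because, by concavity, the ratio $[\D(\lam^*)-\D(\lam^*+\z)]/\|\z\|$ is non-decreasing along rays from the origin.

Finally, any schedule feasible for \eqref{eq.prob} has $\A\x_t+\bc_t\le\q_{t+1}-\q_t$. Hence, on every sample path,
\[
\Psi_t(\x_t)\ge\D_t(\lam^*)-(\lam^*)^\top(\q_{t+1}-\q_t).
\]
Its expected average cost over $T$ slots is thus at least $\D(\lam^*)-\|\lam^*\|\,\E\|\q_{T+1}\|/T$. Since $\Eb\|\q_t\|<\infty$, the last term tends to zero along a subsequence. Therefore $\Psi^*\ge\D(\lam^*)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem.learn}}\label{app.learn}

Two textbook inequalities are used. First, a concave $f$ on $\mathbb{R}^m$ with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov2004}
\begin{equation}\label{eq.coco}
\|\nabla f(\lam)-\nabla f(\lam^*)\|^2\le-L(\lam-\lam^*)^\top\big(\nabla f(\lam)-\nabla f(\lam^*)\big).
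\end{equation}
Second, by Hoeffding's inequality \cite{hoeffding1963}, the average of $t$ i.i.d. variables in $[-G,G]$ deviates from its mean by more than $u$ with probability at most $2e^{-tu^2/(2G^2)}$.

For the current iterate $\lam$ and stored gradients $\bm{\alpha}_n$, put
\[
\z:=\lam-\lam^*,\qquad
\bd_n:=\nabla\D_n(\lam)-\nabla\D_n(\lam^*),\qquad
\ba_n:=\bm{\alpha}_n-\nabla\D_n(\lam^*),
\]
and define
\[
V:=\|\z\|^2+\frac53\eta^2\sum_n\|\ba_n\|^2,\qquad R(\lam):=-\z^\top\nabla\D(\lam).
\]
The sum runs over the samples stored so far. By concavity, $R(\lam)\ge\D(\lam^*)-\D(\lam)\ge0$. Let $V_t$ be the value of $V$ at the start of slot $t$.

\emph{Sampling error.} Each iteration moves $\lam$ by at most $3\eta G$. So the iterates of slot $t$ lie within $3\eta GK$ of $\lam_t$, and they lie in the ball ${\cal B}_t$ of radius $Ct$ about $\lam^*$, for a constant $C$. Define
\[
\Dh:=\frac1{N_t}\sum_{n\in{\cal S}_t}\D_n,\qquad
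\delta_t:=\max_{\lam\in{\cal B}_t}\|\nabla\Dh(\lam)-\nabla\D(\lam)\|\le2G.
\]
Fix $\theta>0$, and take a $\theta/(4L)$-net of ${\cal B}_t$ with ${\cal O}(t^m)$ points. The difference $\nabla\Dh-\nabla\D$ is $2L$-Lipschitz. So if $\delta_t>\theta$, one of its coordinates exceeds $\theta/(2\sqrt m)$ in magnitude at some net point. The training samples contribute at most $2GN_{\rm off}/t\to0$ to this coordinate. Hoeffding's inequality and a union bound thus show that $\Pb(\delta_t>\theta)$ decays exponentially in $t$. Moreover,
\[
\E[\delta_t(1+\|\z_t\|)]\le\theta(1+\E\|\z_t\|)+2G(1+Ct)\,\Pb(\delta_t>\theta).
\]
Since $\theta$ is arbitrary,
\begin{equation}\label{eq.sample}
\E[\delta_t(1+\|\z_t\|)]=o(1)\,(1+\E\|\z_t\|),\qquad t\to\infty.
\end{equation}

\emph{Storing a sample.} Line~\ref{line.insert} adds $\frac53\eta^2\|\bd_t\|^2$ to $V$. Since $\nabla\D(\lam^*)=\zero$, \eqref{eq.coco} gives $\E_t\|\bd_t\|^2\le LR(\lam_t)$. With $\eta L=1/3$, the expected increase of $V$ is therefore
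\begin{equation}\label{eq.ten}
\frac53\eta^2\,\E_t\|\bd_t\|^2\le\frac{10}{18}\,\eta R(\lam_t).
\end{equation}

\emph{One iteration.} Let $\E_\nu$ average over the drawn index only. Put $\be:=\nabla\Dh(\lam^*)$, so that $\|\be\|\le\delta_t$. Then
\[
\bv=(\bd_\nu+\be)-(\ba_\nu-\E_\nu\ba_\nu),\qquad
\E_\nu\bv=\E_\nu\bd_\nu+\be=\nabla\Dh(\lam).
\]
The first bracket has second moment $\E_\nu\|\bd_\nu\|^2+2\be^\top\nabla\Dh(\lam)-\|\be\|^2\le\E_\nu\|\bd_\nu\|^2+2G\delta_t$. The second has second moment at most $\E_\nu\|\ba_\nu\|^2$. The elementary bound $(a+b)^2\le\frac52a^2+\frac53b^2$ gives
\[
\E_\nu\|\bv\|^2\le\frac52\E_\nu\|\bd_\nu\|^2+\frac53\E_\nu\|\ba_\nu\|^2+5G\delta_t.
\]
The iteration replaces $\ba_\nu$ by $\bd_\nu$. Since $\lam^*\ge\zero$, it replaces $\|\z\|$ by at most $\|\z+\eta\bv\|$. The terms in $\|\ba_\nu\|^2$ cancel, and the new value $V^+$ satisfies
\[
\E_\nu V^+-V\le2\eta\,\z^\top\nabla\Dh(\lam)+\frac{25}{6}\eta^2\,\E_\nu\|\bd_\nu\|^2+5\eta^2G\delta_t.
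\]
Here $\z^\top\nabla\Dh(\lam)\le-R(\lam)+\delta_t\|\z\|$. Averaging \eqref{eq.coco} over the samples gives $\E_\nu\|\bd_\nu\|^2\le L(R(\lam)+2\delta_t\|\z\|)$. Using $\eta L=1/3$ and $2-\frac{25}{18}=\frac{11}{18}$, we obtain
\begin{equation}\label{eq.eleven}
\E_\nu V^+-V\le-\frac{11}{18}\,\eta R(\lam)+5\eta\,\delta_t(\|\z\|+\eta G).
\end{equation}

\emph{One slot.} Add \eqref{eq.ten} to the $K$ instances of \eqref{eq.eleven} in slot $t$. The first iteration starts at $\lam_t$, and for the others we use only $R\ge0$. Since $\|\z\|\le\|\z_t\|+3\eta GK$ throughout the slot, \eqref{eq.sample} gives
\[
\E[V_{t+1}-V_t]\le-\frac{\eta}{18}\E[R(\lam_t)]+o(1)\,(1+\E\|\z_t\|).
\]
For any $\theta\in(0,\rho]$, \eqref{eq.growth} implies $R(\lam_t)\ge\frac{\epsilon\theta}{2}(\|\z_t\|-\theta)$. With $c:=\eta\epsilon\theta/36$, it follows that for all large $t$,
\[
\E[V_{t+1}-V_t]\le2c\theta-\frac c2\,\E\|\z_t\|.
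\]
By \eqref{eq.tel}, $\Eb\|\z_t\|\le4\theta$. Letting $\theta\to0$ proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem.drift}}\label{app.drift}

Let $F(\y):=\frac12([\|\y\|-r]^+)^2$, which is half the squared distance from $\y$ to the ball of radius $r$ about the origin. Its gradient is $\y$ minus the projection of $\y$ onto that ball, and is thus $1$-Lipschitz. Explicitly, $\nabla F(\y_t)=w_t\y_t$, where $w_t\in[0,1]$ and $w_t\|\y_t\|=[\|\y_t\|-r]^+$. By \eqref{eq.nonexp}, $F(\y_{t+1})\le F(\y_t+\mu\g_t)$, so
\begin{equation}\label{eq.taylor}
F(\y_{t+1})-F(\y_t)\le\mu w_t\,\y_t^\top\g_t+\frac{\mu^2G^2}{2}\,\ind\{\|\y_t\|>r-h\}.
\end{equation}
The indicator may be inserted because $\mu G\le h$, so that both sides vanish when $\|\y_t\|\le r-h$.

For the first-order term, we have
\begin{align*}
\E_t[\y_t^\top\g_t]=\y_t^\top\nabla\D(\lam_t+\y_t)
&\stackrel{(a)}{\le}\D(\lam_t+\y_t)-\D(\lam_t)\\
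&\stackrel{(b)}{\le}\D(\lam^*+\y_t)-\D(\lam^*)+2G\|\z_t\|\\
&\stackrel{(c)}{\le}-\frac{\mu G^2}{h}\|\y_t\|\,\ind\{\|\y_t\|>r+h\}+2G\|\z_t\|.
\end{align*}
Here (a) is concavity, and (b) holds because $\D$ is $G$-Lipschitz. Step (c) uses \eqref{eq.growth} together with $\frac\epsilon2\min\{h,\rho\}\ge\mu G^2/h$, which holds by \eqref{eq.h}. Substituting into \eqref{eq.taylor} gives
\[
\E_t[F(\y_{t+1})-F(\y_t)]\le\frac{\mu^2G^2}{h}\Big[\frac h2\,\ind\{\|\y_t\|>r-h\}-(\|\y_t\|-r)\,\ind\{\|\y_t\|>r+h\}\Big]+2\mu G\|\z_t\|.
\]
Applying \eqref{eq.tel} with $W_t=F(\y_t)$, and using Lemma~\ref{lem.learn}, yields \eqref{eq.key}. \hfill$\square$

\end{document}
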